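# Deterministic quasi-polynomial computation of Gaussian orthant probabilities under a condition on the nearly active constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic algorithm that approximates, to relative error $\varepsilon$, the probability that a $d$-dimensional Gaussian vector lies in a box. Its cost depends on the conditioning of the constraints that are nearly active at a typical point of the truncated law. The covariance itself may be singular. The algorithm takes $\exp(\operatorname{polylog}(d/\varepsilon))$ arithmetic operations in three situations:

1. The principal submatrices of order $\alpha d$ of the correlation matrix are well conditioned, for a fixed $\alpha>0$, and the probability is at least $e^{-O(d)}$.
2. The correlations are nonnegative, each row has polylogarithmically many nonzero entries, and the box is an orthant whose lower limits are at most polylogarithmic.
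3. The event is a partial ranking of independent unit-variance Gaussians, with polylogarithmic means and comparability degree.

The first case covers the positive orthant for all but an exponentially small fraction of correlation matrices. At polylogarithmic degree, the other two give the volume of the untruncated fractional independent set polytope and the number of linear extensions of a partial order. We do not settle the case of an arbitrary covariance.

## 1 Introduction

The likelihoods of probit and Thurstonian models, the levels of multiple comparison tests and the solid angles of cones are all of the form
$$F(\mathbf a,\mathbf b,\Sigma)=\mathbb P\{\mathcal N(0,\Sigma)\in[\mathbf a,\mathbf b]\}.\tag{1}$$
Here $\Sigma$ is a $d\times d$ correlation matrix, $d\ge2$, and the limits may be infinite. In high dimension $F$ is usually exponentially small. By *computing* $F$ we mean finding $\hat F$ with $|\log\hat F-\log F|\le\varepsilon$, where $0<\varepsilon\le1/2$.

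The methods in use are randomized. They include the GHK simulator [Genz, 1992], its extension by sequential Monte Carlo [Ridgway, 2016], and minimax tilting [Botev, 2017]. Markov chain methods descending from Dyer et al. [1991] run in polynomial time.

Deterministic methods are much less satisfactory. The orthoscheme decomposition of Miwa et al. [2003] has factorial cost. Pseudorandom generators for polytopes [Harsha et al., 2012; O'Donnell et al., 2018] control only the absolute error. The volume estimate of Barvinok and Rudelson [2021] is accurate up to an exponential factor. Correlation decay and zero-free interpolation give relative error when the factors of the integrand interact weakly [Gamarnik and Smedira, 2024; Barvinok, 2026].

Hard constraints are a particular obstacle. For a graph of maximum degree $\Delta$, consider the polytope
$$\{x\in[0,1]^V:\ x_u+x_v\le1\text{ for every edge }uv\}.\tag{2}$$
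Gamarnik and Smedira [2023] approximate its volume after imposing $x_v\le\frac12+O(\Delta^{-2})$, and Bencs and Regts [2024] after imposing $x_v\le\frac12+O(\Delta^{-1})$. The volume of (2) itself is an instance of (1), typically with singular $\Sigma$.

Ridgway [2016] tests his methods on Gram matrices of random vectors and on Thurstonian rankings, and observes that the difficulty is concentrated on some of the constraints. These examples suggest looking at the nearly active constraints instead of the whole matrix. We prove the following.

**Theorem 1.1.** *Let $0<\alpha\le1$ and $\kappa,D\ge1$ be given. Suppose that every principal submatrix of $\Sigma$ of order at most $\alpha d$ has its eigenvalues in $[1/\kappa,\kappa]$, and that $F(\mathbf a,\mathbf b,\Sigma)\ge e^{-Dd}$. Then $F$ can be computed deterministically in*
$$\exp\Big(\big(\kappa\,e^{D/\alpha}\log(d/\varepsilon)\big)^{O(1)}\Big)$$
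*operations.*

**Corollary 1.2.** *Fix $\varrho>0$ and $b_0\ge1$. Let $\Sigma$ be the Gram matrix of $d$ independent uniform unit vectors in $\mathbb R^n$, where $n\ge\varrho d$. With probability $1-O(e^{-cd})$, a deterministic algorithm computes $F$ in $\exp(O(\log^{O(1)}(d/\varepsilon)))$ operations for all boxes containing $[-1/b_0,1/b_0]^d$. If $\varrho>1/2$, it also does so for all orthants $[\mathbf a,\infty)$ with $\max_ia_i\le b_0$. The constants depend on $\varrho$ and $b_0$.*

For $n=d+1$ this $\Sigma$ is uniformly distributed over all correlation matrices. For $n<d$ it is singular.

**Theorem 1.3.** *Let $\Delta\ge2$. Each of the following can be computed deterministically in $\exp((\Delta\log(d/\varepsilon))^{O(1)})$ operations.*

*(a) $F(\mathbf a,\infty,\Sigma)$, when $\max_ia_i\le\Delta$ and $\Sigma$ has nonnegative entries, at most $\Delta$ of them nonzero in each row.*

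*(b) $\mathbb P(X_u\le X_v\text{ for all }u\prec v)$, when $X\sim\mathcal N(\mu,I_d)$, $\max_v|\mu_v|\le\Delta$, and $\prec$ is a partial order in which each element is comparable with at most $\Delta$ others.*

Part (a) assumes nothing about the rank or the small eigenvalues. The substitution $x_v=\Phi(-X_v)$ turns (2) into $\{X_u+X_v\ge0\}$, so (a) gives the volume of (2) without truncation. With $\mu=0$, part (b) counts linear extensions. We know of no published deterministic subexponential approximation scheme for any of these three classes.

Both theorems follow from a single criterion, Theorem 4.1. We write the Gaussian as a large component plus a small one. Given the large component, only the nearly active constraints matter. We move the large component by a Langevin chain and show that the noise of this chain can be replaced by a cubature rule of quasi-polynomial size.

Several ingredients are borrowed. Smoothing an orthant by splitting off part of the noise goes back to Stern [1992]. The cubature rule has the form of Kane's [2014] generator for polynomial threshold functions. The counting argument in Section 5.2 is that of Beck [1991] and Alon [1991].

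Section 2 introduces the cubature rule. Section 3 treats constraints that split into well-separated blocks, and Section 4 proves the general criterion. Section 5 contains the applications. Three auxiliary lemmas are proved in the appendix.

**Notations.** We count arithmetic operations, comparisons and evaluations of elementary functions on real numbers. We write $|\cdot|$ for the Euclidean norm of a vector or tensor and $\|\cdot\|$ for the operator norm. The standard Gaussian measure is $\gamma$, and $\varphi,\Phi$ are the standard density and cdf.

After factoring $\Sigma$, (1) is the measure $\gamma(K)$ of a polyhedron
$$K=K(c)=\{x\in\mathbb R^n:\langle w_i,x\rangle\ge c_i,\ i=1,\dots,m\},\qquad|w_i|=1.$$
The *slack* of constraint $i$ at $x$ is $\langle w_i,x\rangle-c_i$. We are given $M\ge1$ with $\gamma(K)\ge e^{-M}$, and integers $p,P$ with
$$P\ge p\ge C_0\log Q,\qquad Q=mnMP/\varepsilon.\tag{3}$$
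The absolute constant $C_0$ is chosen last, and in particular $P$ is large. A quantity is *negligible* if it is at most $Q^{O(1)}e^{-cp}$, with absolute constants that do not depend on $C_0$.

We use three standard properties of a law whose density with respect to $\mathcal N(z,I_n)$ is log-concave [Bakry et al., 2014]. Its Poincaré constant is at most 1. A 1-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. The mean squared distance to the mode is at most $n$.

## 2 A cubature rule for Langevin chains

### 2.1 The rule

Let $G$ be standard Gaussian in $\mathbb R^N$, where $N\le e^{O(p)}$. Let $Y$ be a finitely supported random vector with the same moments as $G$ up to degree $2p^2$.

To construct $Y$, add one coordinate at a time using a one-dimensional Gauss–Hermite rule. After each addition, prune the support by Carathéodory's linear algebra procedure, which preserves the moments and keeps the weights nonnegative. This leaves at most $(N+1)^{2p^2}$ nodes and takes $\exp(P^{O(1)})$ operations.

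Put $\rho=P^{-18}$, $\bar\rho=\sqrt{1-\rho^2}$ and $L=2p\rho^{-2}$, so that $\bar\rho^L\le e^{-p}$. With independent copies $Y_i$ of $Y$, define
$$Z=\rho\sum_{i=0}^{L-1}\bar\rho^{\,i}Y_i,\qquad Z^{(l)}=\rho\sum_{i=0}^{l-1}\bar\rho^{\,i}Y_i+\bar\rho^{\,l}G.$$
Our cubature rule is the law of $Z$. It has $\exp(P^{O(1)})$ nodes, with coordinates bounded by $P^{O(1)}$. We have $Z^{(0)}=G$ and $Z^{(L)}=Z+\bar\rho^LG$. Moreover,
$$Z^{(l)}\overset{d}{=}g^0+\sigma G,\qquad Z^{(l+1)}\overset{d}{=}g^0+\sigma Y,\tag{4}$$
where $\sigma=\rho\bar\rho^{\,l}$ and the same random vector $g^0$, independent of $G$ and $Y$, appears in both. It therefore suffices to compare $G$ and $Y$ as small perturbations of a fixed vector. We write $\|\cdot\|_G$ and $\|\cdot\|_Y$ for the two $L^2$ norms.

### 2.2 Flat maps

For a closed convex set $C$ with nonempty interior, let $\mu_C(z)$ be the mean of $\mathcal N(z,I)$ conditioned on $C$. Put
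$$U_C(z)=-\log\gamma(C-z),\qquad f_C(z)=\nabla U_C(z)=z-\mu_C(z).$$
Since $D\mu_C$ is the conditional covariance, $0\preceq Df_C\preceq I$. Also
$$|f_C(z)|\le\operatorname{dist}(z,C)+\sqrt n.\tag{5}$$

We regard the $r$th derivative of a map $u$ on $\mathbb R^N$ as a linear operator on the Euclidean space $(\mathbb R^N)^{\otimes r}$. Thus $\|D^ru\|$ is the supremum, over unit vectors $e$, of the Hilbert–Schmidt norm of $D^r\langle e,u\rangle$.

**Lemma 2.1.** *For $r\ge1$, $\|D^r\mu_C\|\le r!$ and $\|D^rf_C\|\le r!$.*

The proof is in Appendix A. Let $\lambda=100P^2$ and define
$$[u]=\sum_{r\ge1}\frac{\lambda^r}{r!}\sup_y\|D^ru(y)\|.$$
We call a smooth map $u$ *flat* if $[u]\le1$. A flat map is $1/\lambda$-Lipschitz.

Write $D^r(f_C\circ u)=Df_C(u)\,D^ru+\mathcal R_r$. Operator norms multiply under tensor products, so Faà di Bruno's formula and Lemma 2.1 give, when $[u]\le\frac12$,
$$\sum_{r\ge2}\frac{\lambda^r}{r!}\sup\|\mathcal R_r\|\le\sum_{q\ge2}[u]^q\le2[u]^2.\tag{6}$$
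Hence $[f_C\circ u]\le2[u]$, and likewise $[\mu_C\circ u]\le2[u]$.

Let $\hat u$ be the projection of $u$, in $L^2(\gamma)$, on the polynomials of degree less than $p$. Let $\bar u=\mathbb Eu(G)$.

**Lemma 2.2.** *Let $u$ be flat and $|e|=1$. Then $\|\langle e,u-\hat u\rangle\|_G\le2^{-p}$. Under both $G$ and $Y$, the $L^{2p}$ norm of $\langle e,\hat u-\bar u\rangle$ is at most $1/(30P)$.*

The proof is in Appendix B. Flatness alone does not make $u$ close to $\hat u$ at the nodes of $Y$. We will obtain this from the recursion defining the chain, by controlling
$$\operatorname{err}_C(u)=\big\|f_C(\hat u)-\widehat{f_C\circ u}\big\|_Y.$$

**Lemma 2.3.** *If $C\subset\mathbb R^n$ is a product of convex sets of dimension at most $P$ and $[u]\le\frac12$, then $\operatorname{err}_C(u)\le4\sqrt n\,2^{-p}$.*

*Proof.* The map $f_C$ acts separately on the blocks $u_l$ of $u$. Let $T$ be its Taylor polynomial of degree $p-1$ at $\bar u$. By Lemma 2.1,
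$$|f_C(\hat u)-T(\hat u)|^2\le\sum_l|\hat u_l-\bar u_l|^{2p}.$$
By Lemma 2.2, each $|\hat u_l-\bar u_l|$ has $L^{2p}$ norm at most $\frac12$. So $f_C(\hat u)-T(\hat u)$ has $L^2$ norm at most $\sqrt n2^{-p}$ under both laws.

The polynomial $T(\hat u)-\widehat{f_C\circ u}$ has degree less than $p^2$, so its two $L^2$ norms agree. Under $G$ its norm is at most
$$\sqrt n2^{-p}+\|\hat u-u\|_G+\|f_C\circ u-\widehat{f_C\circ u}\|_G\le3\sqrt n2^{-p}.\qquad\square$$

### 2.3 The chain

Let $B$ be a matrix with $\|B\|\le\beta$, where $\beta\ge1$, and let $0<h\le1/(1+\beta^2)$. Given convex sets $C_t$, a vector $z$ and noise $g=(g_0,g_1,\dots)$, define
$$v_0=g_0,\qquad v_{t+1}=v_t-h\{v_t+B^\top f_{C_t}(z+Bv_t)\}+\sqrt{2h}\,g_{t+1}.\tag{7}$$
Each step is $(1-h)$-Lipschitz in $v_t$ and $h\beta$-Lipschitz in $z$. Hence $v_t$ is $\beta$-Lipschitz in $z$. It is $\sqrt2$-Lipschitz in $g$, because $\|D_gv_{t+1}\|^2\le(1-h)^2\|D_gv_t\|^2+2h$.

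**Lemma 2.4.** *Let $z=z(y)$ be smooth and let $g=g^0+\sigma y$, with $\sigma=0$ allowed. Suppose that*
$$\epsilon:=\beta[z]+2\sigma\lambda\le1/(18\beta^3).$$
*Put $u_t=z+Bv_t$. Then, as functions of $y$, $[v_t]\le2\epsilon$ and $[u_t]\le3\beta\epsilon$ for all $t$. If $v_t^*$ is the chain run with $\hat z$ in place of $z$, then*
$$\|v^*_t-\hat v_t\|_Y\le\beta\max_{t'<t}\operatorname{err}_{C_{t'}}(u_{t'}).$$

*Proof.* Split $[\cdot]$ into its first-order term $[\cdot]'$ and the rest $[\cdot]''$. The Lipschitz bounds give $[v_t]'\le\beta[z]'+2\sigma\lambda$.

Suppose that $[v_t]''\le\beta[z]''+\epsilon$, as holds for $t=0$. Then $[v_t]\le2\epsilon$ and $[u_t]\le3\beta\epsilon\le\frac16$. Differentiating (7) and using (6),
$$[v_{t+1}]''\le(1-h)[v_t]''+h\beta[z]''+2h\beta(3\beta\epsilon)^2\le\beta[z]''+\epsilon.$$
This proves the first claim.

Now project (7) on polynomials. The result differs from one step of (7), taken at $(\hat v_t,\hat z)$, by $hB^\top\{f_{C_t}(\hat u_t)-\widehat{f_{C_t}\circ u_t}\}$. Therefore
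$$\|v^*_{t+1}-\hat v_{t+1}\|_Y\le(1-h)\|v^*_t-\hat v_t\|_Y+h\beta\operatorname{err}_{C_t}(u_t).$$
Since $v_0^*=\hat v_0$, the second claim follows. $\square$

When $C_t=C$ is fixed and $g$ is Gaussian, (7) discretizes the Langevin diffusion with invariant law
$$\nu(dv)\propto\exp\{-\tfrac12|v|^2-U_C(z+Bv)\}\,dv.\tag{8}$$

**Lemma 2.5.** *Let $V_s$ be this diffusion, driven by the Brownian motion whose increments give $g_1,g_2,\dots$. Suppose that $V_0$ is independent of this motion and has law at most $2\nu$. Then, for any starting point $v_0$,*
$$|v_t-V_{th}|\le(1-h)^t|v_0-V_0|+\sum_{l<t}\omega_l,$$
*where $\omega_l\ge0$ and $\|\omega_l\|_{L^2}=O(\beta^3\sqrt n\,h^{3/2})$.*

This is the usual synchronous coupling estimate; see Appendix C.

## 3 The split case

A *splitting* of a set $I$ of constraints is a partition of $I$ into blocks whose normals span subspaces $E_1,\dots,E_q$ of dimension at most $P$, such that
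$$P^{-1}\sum_l|x_l|^2\le\Big|\sum_lx_l\Big|^2\le P\sum_l|x_l|^2\qquad\text{for all }x_l\in E_l.\tag{9}$$
Within a block the constraints may be arbitrarily degenerate.

**Proposition 3.1.** *Let $C\subset\mathbb R^n$ have nonempty interior and be defined by at most $m$ constraints, for which a splitting is given.*

*(a) If $[u]\le P^{-6}$, then $\operatorname{err}_C(u)$ is negligible.*

*(b) If $\operatorname{dist}(z,C)\le Q^{O(1)}$, then $f_C(z)$ can be computed with negligible error in $\exp(P^{O(1)})$ operations.*

*Proof.* Let $Jx$ be $\sqrt{2P}$ times the list of orthogonal projections of $x$ on the $E_l$. Then $C=\{x:Jx\in C'\}$ for a product $C'$ of polyhedra of dimension at most $P$. By (9), $2I\preceq JJ^\top\preceq2P^2I$.

Write $JJ^\top=I+BB^\top$ with $B$ square, and take $\beta=2P$. Then
$$e^{-U_C(z)}=\int e^{-U_{C'}(Jz+Bv)}\gamma(dv).$$
Let $\nu$ be the law (8) for $C'$ and $Jz$. Differentiate in $z$ and use $\mathbb E_\nu[v+B^\top f_{C'}(Jz+Bv)]=0$. This gives
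$$f_C(z)=H\,\mathbb E_\nu v,\qquad H=-J^\top B^{-\top}.\tag{10}$$
Here $\|H\|\le\sqrt2$, because $BB^\top\succeq\frac12JJ^\top$. Let $v_t(Jz,g)$ be the chain (7) for $C'$.

(a) Fix $g$. Lemma 2.4 applies with $\sigma=0$ and input $Ju$. Together with Lemma 2.3 it gives
$$\big\|v_t(J\hat u,g)-\widehat{v_t(Ju,g)}\big\|_Y\le4\beta\sqrt n\,2^{-p},$$
uniformly in $t$, $h$ and $g$. Multiply by $H$ and average over Gaussian $g$.

Now let $th\to\infty$ with $th^{3/2}\to0$. By Lemma 2.5 and (10), the maps $z\mapsto H\,\mathbb E_gv_t(Jz,g)$ converge pointwise to $f_C$. They are uniformly Lipschitz, so their compositions with $u$ converge in $L^2(\gamma)$, and so do the polynomial projections. The bound passes to the limit.

(b) Take $h=e^{-p}$ and $t=\lceil p/h\rceil$. By (5) and strong convexity, $\mathbb E_\nu|v|^2\le Q^{O(1)}$. Lemma 2.5 then shows that $H\,\mathbb Ev_t(Jz,G)-f_C(z)$ is negligible.

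By Lemmas 2.3 and 2.4, now with $z$ constant, each replacement (4) changes $\mathbb Ev_t$ by at most $4\beta\sqrt n2^{-p}$. Dropping $\bar\rho^LG$ changes it by at most $e^{-p}\sqrt{2n(t+1)}$, which is negligible. So it suffices to run the chain at every node of $Z$.

It remains to evaluate $f_{C'}$ within a negligible error, which the contraction in (7) amplifies by at most $\beta$. This is done block by block, at points whose distance from the polyhedron is at most $e^{O(p)}$. A cube of half-side $4P$ centred at the projection of the point on the polyhedron carries all but a negligible part of the conditional mass and centred first moment. Divide this cube into cells of side $e^{-O(p)}$, small enough that the log density varies by at most $e^{-p}$ on each. The volume of the intersection of each cell with the polyhedron is found exactly by triangulation. In dimension at most $P$, all this takes $\exp(P^{O(1)})$ operations. $\square$

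## 4 Non split case

We now ask only that the nearly active constraints split. Failure to split is detected by counting short tuples of constraints, called *witnesses*.

**Assumption A.** There are $1\le j\le P$, a set $\mathcal T\subset\{1,\dots,m\}^j$ of witnesses and a number $\Theta\ge1$ with the following properties. Write $\mathcal T(I)$ for the number of witnesses with all entries in $I$.

* **(A1)** A given polynomial-time rule returns a splitting of every $I$ with $\mathcal T(I)<\Theta$.
* **(A2)** For every $c'\le c$, let $X$ have law $\gamma$ conditioned on $K(c')$. Let $I(X)$ be the set of constraints of $K(c')$ with slack at most $1/P$ at $X$. Then $\mathbb P\{\mathcal T(I(X))>e^{-p}\Theta\}\le e^{-p}$.

**Theorem 4.1.** *Suppose that $\gamma(K)\ge e^{-M}$ and that (3) and Assumption A hold. Then $\gamma(K)$ can be computed deterministically in $\exp(P^{O(1)})$ operations.*

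The rest of this section is the proof.

### 4.1 Removing distant constraints

Let $C$ be a polyhedron with nonempty interior and normals $w_i$. Let $C_I\supset C$ retain only the constraints in $I$.

**Lemma 4.2.** *Suppose that all constraints outside $I$ have slack at least $P$ at $\mu_C(z)$, or that they all do at $\mu_{C_I}(z)$. Then $|\mu_C(z)-\mu_{C_I}(z)|\le e^{-p}$.*

*Proof.* Let $\pi$ be $\mathcal N(z,I_n)$ conditioned on $C_I$, and let $\tau=me^{-(P-1)^2/2}$. In the second case, concentration gives $1-\pi(C)\le\tau$.

In the first case, let $\chi$ be the smallest slack outside $I$, clipped to $[0,1]$. Concentration under $\pi(\cdot\mid C)$ gives
$$\pi(\chi=1)\ge(1-\tau)\pi(C),\qquad\mathbb E_\pi|\nabla\chi|^2\le\tau\pi(C).$$
Also $\operatorname{Var}_\pi\chi\ge\pi(\chi=0)\,\pi(\chi=1)$. The Poincaré inequality therefore gives $1-\pi(C)\le2\tau$.

In both cases $\operatorname{Cov}_\pi\preceq I_n$, so conditioning on $C$ moves the mean by at most $\sqrt{(1-\pi(C))/\pi(C)}\le e^{-p}$. $\square$

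**Lemma 4.3.** *Suppose that $[u]\le P^{-6}$, that $I$ has a splitting, and that every constraint outside $I$ has slack at least $P+2$ at $\mathbb E\mu_{C_I}(u(G))$. Then $\operatorname{err}_C(u)$ is negligible.*

*Proof.* The map $\mu_{C_I}\circ u$ is flat. By Gaussian concentration, all slacks outside $I$ are at least $P$ at $\mu_{C_I}(u(G))$, except with negligible probability.

The same is true at $\mu_{C_I}(\hat u(Y))$. Indeed, by Proposition 3.1(a) this vector is negligibly close in $L^2$ to $\widehat{\mu_{C_I}\circ u}(Y)$, and Lemma 2.2 and Markov's inequality apply to the latter.

Put $\phi=f_C-f_{C_I}$. By Lemma 4.2, $|\phi(u(G))|$ and $|\phi(\hat u(Y))|$ are at most $e^{-p}$, except with negligible probability. The map $\phi$ is 1-Lipschitz, and $u(G)-\bar u$ and $\hat u(Y)-\bar u$ have $L^4$ norms at most $\sqrt n$. Hence $|\phi(\bar u)|=O(\sqrt n)$, and both variables have $L^4$ norm $O(\sqrt n)$. By Hölder's inequality their $L^2$ norms are negligible. Finally, since $\|\widehat{\phi\circ u}\|_Y=\|\widehat{\phi\circ u}\|_G$,
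$$\operatorname{err}_C(u)\le\operatorname{err}_{C_I}(u)+\|\phi(\hat u)\|_Y+\|\phi\circ u\|_G.\qquad\square$$

### 4.2 A sequence of targets

Let $X$ have law $\gamma$ conditioned on $K$. Its relative entropy is at most $M$, so $|\mathbb EX|^2\le2M$. Each slack has density at most $e^M$, hence mean at least $e^{-M}/2$. The ellipsoid method therefore finds, in $Q^{O(1)}$ operations, a point $x_0$ with $|x_0|\le\sqrt{2M}+1$ and all slacks at least $e^{-M}/4$.

For $\tau\ge0$ let $\psi(\tau)=\log\gamma(x_0+e^\tau(K-x_0))$. With $X$ now conditioned on this dilated set,
$$\psi'=n-\mathbb E\langle X,X-x_0\rangle,\qquad\psi''=\operatorname{Var}\langle X,X-x_0\rangle-\mathbb E\langle2X-x_0,X-x_0\rangle.\tag{11}$$
The set has measure at least $e^{-M}$, so
$$\mathbb P\{|X|>\sqrt n+\sqrt{2(M+t)}\}\le e^{-t}.\tag{12}$$
In particular $|\psi''|\le Q^{O(1)}$.

Take $\eta=Q^{-C_1}$ and $S=\lceil(M+2p)/\eta\rceil$, and define
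$$K_r=x_0+e^{(S-r)\eta}(K-x_0),\qquad r=0,\dots,S.$$
Each $K_r$ has the form $K(c')$ with $c'\le c$. The set $K_0$ contains the ball of radius $e^{2p}/4$ around $x_0$, so $|\log\gamma(K_0)|$ is negligible. For $C_1$ large, the Riemann sum for $\psi'$ with mesh $\eta$ therefore determines $\log\gamma(K)$ within $\varepsilon/2$.

Set $\delta=P^{-5}$ and $\bar\delta=\sqrt{1-\delta^2}$, and write the Gaussian as $\bar\delta v+\delta v'$ with $v,v'$ independent and standard. Conditionally on $K_r$, the law $\nu_r$ of $v$ is (8) with
$$C=K_r/\delta,\qquad z=0,\qquad B=\beta I_n,\qquad\beta=\bar\delta/\delta.$$
Equivalently,
$$v=\bar\delta X+\delta G',\tag{13}$$
where $X$ has law $\gamma$ conditioned on $K_r$ and $G'$ is an independent standard Gaussian. Given $v$, the law of $X/\delta$ is $\mathcal N(\beta v,I_n)$ conditioned on $C$.

Let $A(v)=|v-\bar\delta x_0/2|^2$. By (11) and (13), the Riemann approximation of $\log\gamma(K)$ is
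$$\eta\sum_{r=1}^S\Big\{\frac{\mathbb E_{\nu_r}A-\delta^2n}{\bar\delta^2}-n-\frac{|x_0|^2}4\Big\}.\tag{14}$$

We run the chain (7) in $S$ stages. Stage $r$ uses $C=K_r/\delta$ and has $t_*=\lceil p/h\rceil$ steps, where $h=Q^{-C_2}$. The constants are chosen in the order $C_1,C_2,C_0$. Below, "poly" denotes a factor $Q^{O(1)}$ whose exponent does not depend on $C_2$.

Let $R=P^3$ and $\theta(v)=v/(\delta\bar\delta)$. In stage $r$, let $\xi_i(v)$ be the slack of the $i$th constraint of $C=K_r/\delta$ at $\theta(v)$.

> **Algorithm 1.**
>
> 1. Construct $x_0$, the sets $K_r$, and the rule $Z$ in dimension $N=n(St_*+1)$.
> 2. For each node $g$ of $Z$, run the $S$ stages of (7). At the current state $v$, take $I=\{i:\xi_i(v)\le3R\}$ and replace $f_C(\beta v)$ by $f_{C_I}(\beta v)$, computed by Proposition 3.1(b).
> 3. Record $A(v)$ at the end of each stage. If the rule in (A1) ever fails to return a splitting of $I$, abandon the node and record zeros.
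> 4. Return (14), with each expectation replaced by the weighted average of the recorded values.

The cost is $\exp(P^{O(1)})$. We first analyse the chain $v_t(g)$ that uses the exact $f_C$.

### 4.3 The chain with Gaussian noise

We need a smooth way of expressing that the nearly active constraints split. Put $\zeta_i(v)=\langle w_i,\theta(v)-\mu_C(\beta v)\rangle$ and
$$W_r(v)=\frac1\Theta\sum_{(i_1,\dots,i_j)\in\mathcal T}\ \prod_{l=1}^j\frac1{1+e^{\xi_{i_l}(v)-5R}}+\sum_ie^{\zeta_i(v)-R}.$$
This function has three properties.

**(W1)** *If $W_r(v)\le\frac12$, then $\zeta_i(v)\le R$ for all $i$, and $\mathcal T(\{i:\xi_i(v)\le4R\})<\Theta$.* Indeed, each witness in this set contributes more than $1/(2\Theta)$.

**(W2)** *The function $\log W_r$ is $P^7$-Lipschitz.* This holds because $j\le P$ and the $\xi_i,\zeta_i$ are $3/\delta$-Lipschitz.

**(W3)** *Under $\nu_r$, $W_r$ is negligible except with negligible probability.*

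To prove (W3), use (13), which gives $\theta=X/\delta+G'/\bar\delta$. Except with negligible probability, for every $i$,
$$|\langle w_i,G'\rangle|\le P,\qquad|\langle w_i,X/\delta-\mu_C(\beta v)\rangle|\le P.$$
The second bound is concentration conditionally on $v$. Then $\zeta_i\le3P$. Also $\xi_i\le6R$ implies $i\in I(X)$, since $\delta(6R+2P)\le1/P$. Consequently
$$W_r\le\mathcal T(I(X))/\Theta+m^je^{-R}+me^{3P-R},$$
and (A2) finishes the proof.

Let $r(t)$ be the stage of step $t$, and define
$$\Psi(g)=\exp\Big\{-2p\sum_{t<St_*}W_{r(t)}(v_t(g))\Big\}.$$
If $\Psi(g)\ge e^{-p}$, then (W1) applies at every step.

**Lemma 4.4.** *There is $\vartheta=\mathrm{poly}\cdot\sqrt h+\text{negligible}$ such that $\mathbb E\Psi(G)\ge1-\vartheta$ and*
$$|\mathbb EA(v_{rt_*}(G))-\mathbb E_{\nu_r}A|\le\vartheta\qquad\text{for all }r.$$

*Proof.* The quadratic Wasserstein distance between the law of $v_0$ and $\nu_0$ is negligible, by Talagrand's transport inequality. By (12), all the $\nu_r$ have second moments bounded by poly. Apply Lemma 2.5 with a stationary diffusion, stage by stage. Since $(1-h)^{t_*}\le e^{-p}$, the law of $v_{rt_*}$ is within $\mathrm{poly}\cdot(\sqrt h+e^{-p})$ of $\nu_r$. This proves the second claim.

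For the first claim, fix $r$ and couple $v_{(r-1)t_*}$ optimally with $\bar\delta X+\delta G'\sim\nu_{r-1}$. Let $X'=x_0+e^{-\eta}(X-x_0)$. Its density with respect to $\gamma(\cdot\mid K_r)$ is
$$e^{n\eta}\frac{\gamma(K_r)}{\gamma(K_{r-1})}e^{(|X'|^2-|X|^2)/2}\le e^{\eta(n+|x_0|^2)}\le2,$$
by convexity of $|\cdot|^2$. By (12), $|X'-X|\le P^{-7}/2$ except with probability $e^{-p}$, provided $C_1$ is large.

Start the diffusion of stage $r$ at $V_0=\bar\delta X'+\delta G'$. Its law is at most $2\nu_r$ at all times. By Lemma 2.5 and Markov's inequality, the chain stays within $P^{-7}$ of it throughout the stage, except with probability $\mathrm{poly}\cdot\sqrt h+\text{negligible}$. Apply (W3) to the diffusion at each step, transfer the bound to the chain by (W2), and sum over the $S=\mathrm{poly}$ stages. $\square$

### 4.4 Replacing the noise

**Lemma 4.5.** *Fix $g^0$ and $\sigma\le\rho$, and regard the chain with noise $g^0+\sigma y$ as a function of $y$. If $\mathbb E\Psi(g^0+\sigma G)\ge2e^{-p}$, then*
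$$\max_t\|v_t-\hat v_t\|_Y\qquad\text{and}\qquad|\mathbb E\Psi(g^0+\sigma Y)-\mathbb E\Psi(g^0+\sigma G)|$$
*are negligible.*

*Proof.* Lemma 2.4 applies with $\epsilon\le200P^{-16}$, and gives $[u_t]\le P^{-9}$ for $u_t=\beta v_t$. Thus $\xi_i(v_t)$ and $\zeta_i(v_t)$ are flat. Define the fixed sets
$$I_t=\{i:\mathbb E_G\,\xi_i(v_t)\le3R\}.$$

Let $C=K_{r(t)}/\delta$. The slacks at $\mu_{C_{I_t}}(u_t)$ are also flat. So these slacks and the $\xi_i(v_t)$ all lie within 1 of their Gaussian means, except with probability $Q^{O(1)}e^{-\lambda^2/2}<e^{-p}$. By hypothesis, $\Psi\ge e^{-p}$ with probability at least $e^{-p}$. Hence some point $y^*$ belongs to both events.

At $y^*$ we have $\xi_i(v_t)\le4R$ for $i\in I_t$. By (W1) and (A1), $I_t$ has a splitting.

For $i\notin I_t$, the slack at $\mu_C(u_t(y^*))$ equals $\xi_i-\zeta_i\ge2R-1$. By Lemma 4.2, the slack at $\mu_{C_{I_t}}(u_t(y^*))$ is at least $2R-2$. Its Gaussian mean is then at least $2R-3$.

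Lemma 4.3 now shows that $\operatorname{err}_C(u_t)$ is negligible for every $t$. The first claim follows from Lemma 2.4.

For the second claim, let $q(y)$ be the vector of all $\xi_i(v_t)$ and $\zeta_i(v_t)$. It has $Q^{O(1)}$ entries. We have
$$\|f_C\circ u_t-\widehat{f_C\circ u_t}\|_Y\le\|u_t-\hat u_t\|_Y+\operatorname{err}_C(u_t).$$
Together with the first claim and Lemma 2.2, this shows that $q-\hat q$ is negligible in $L^2$ under both laws.

As a function of $q$, $\Psi$ extends holomorphically to the region $|\operatorname{Im}q|_\infty\le1/P$. There each summand of each $W_r$ has argument at most 1 in absolute value, so $|\Psi|\le1$. Cauchy's estimate along real lines has two consequences:

* $\Psi$ is $P$-Lipschitz for $|\cdot|_\infty$.
* $\Psi$ differs from its Taylor polynomial $T$ of degree $p-1$ at $\bar q$ by at most $(P|q-\bar q|_\infty)^p$.

By Lemma 2.2, $\mathbb E(P|\hat q-\bar q|_\infty)^p\le Q^{O(1)}30^{-p}$ under both laws. So both expectations of $\Psi$ are negligibly close to $\mathbb ET(\hat q)$, which is the same under $G$ and $Y$. $\square$

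*Proof of Theorem 4.1.* If $g^0$ fails the hypothesis of Lemma 4.5, then trivially
$$\mathbb E\Psi(g^0+\sigma Y)\ge0>\mathbb E\Psi(g^0+\sigma G)-2e^{-p}.$$
Thus, for every $g^0$, a replacement (4) lowers $\mathbb E\Psi$ by at most a negligible amount. Dropping $\bar\rho^LG$ also has a negligible effect, because $\Psi$ is $Q^{O(1)}$-Lipschitz in $g$. After a negligible increase of $\vartheta$,
$$\mathbb E\Psi(Z)\ge1-\vartheta,\qquad\mathbb E\Psi(Z^{(l)})\ge1-\vartheta\quad(0\le l\le L).\tag{15}$$
In particular, at each replacement $g^0$ fails the hypothesis of Lemma 4.5 with probability at most $2\vartheta$.

We next bound moments uniformly in $h$. Let $o_t$ be the chain (7) with $f=0$. It is linear in the noise, so its $L^4$ norm is $O(\sqrt n)$ under $Z$ and under every $Z^{(l)}$. Every set used in the chain contains $x_0/\delta$. By contraction and (5),
$$|v_{t+1}-o_{t+1}|\le(1-h)|v_t-o_t|+h\beta\big(\beta|o_t|+|x_0|/\delta+\sqrt n\big).$$
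Hence $v_t$ has $L^4$ norm at most poly under all these laws. The same bound holds for the chain of Algorithm 1 up to abandonment, since every $C_I$ also contains $x_0/\delta$.

Consider the effect of one replacement on $\mathbb EA(v_t)$. Suppose $g^0$ satisfies the hypothesis of Lemma 4.5. Since $A(\hat v_t)$ has the same mean under $G$ and $Y$, the two conditional values of $\sqrt{\mathbb EA(v_t)}$ differ negligibly. The remaining $g^0$ contribute at most $\mathrm{poly}\cdot\sqrt\vartheta$, by the Cauchy–Schwarz inequality. Summing over the $L=\mathrm{poly}$ replacements, dropping $\bar\rho^LG$ and using Lemma 4.4, we obtain
$$|\mathbb EA(v_{rt_*}(Z))-\mathbb E_{\nu_r}A|\le\mathrm{poly}\cdot h^{1/4}+\text{negligible}.\tag{16}$$

It remains to compare $v_t$ with the computed chain $\tilde v_t$. By (15), the nodes with $\Psi\ge e^{-p}$ have total weight at least $1-2\vartheta$. Fix such a node, and suppose that $|\tilde v_t-v_t|\le P^{-7}$. Then each $\xi_i$ and $\zeta_i$ differs by at most 1 between the two states. By (W1), the set $I$ chosen by the algorithm satisfies $\mathcal T(I)<\Theta$, and all other constraints have slack at least $2R-1$ at $\mu_C(\beta\tilde v_t)$.

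So the splitting rule succeeds. By Lemma 4.2 and Proposition 3.1(b), the computed drift is negligibly close to the exact drift at $\tilde v_t$. By contraction and induction, $|\tilde v_t-v_t|$ stays negligible at every step. The other nodes contribute at most $\mathrm{poly}\cdot\sqrt\vartheta$.

Thus (16) also holds for the averages computed by Algorithm 1. Taking $C_2$ and then $C_0$ large enough makes the resulting error in (14) smaller than $\varepsilon/2$. $\square$

## 5 Applications

### 5.1 Dense covariances

*Proof of Theorem 1.1.* There are $m\le2d$ constraints and $n\le d$. Take $M=Dd$ and
$$P=\big\lceil\kappa p\,e^{6(D+2)/\alpha}\big\rceil.$$
Let $p$ be a large constant multiple of $\log(\kappa d/\varepsilon)+D/\alpha$, so that (3) holds. If $d<p/\alpha$, a single block is a splitting of any set of constraints, and we take $\mathcal T=\emptyset$.

Otherwise take $j=p$, let every $j$-tuple be a witness, and put $\Theta=(\alpha d)^j$. Then $\mathcal T(I)<\Theta$ means $|I|<\alpha d$. Grouping the constraints by coordinate gives a splitting, so (A1) holds.

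On the event in (A2) we have $|I(X)|>\alpha d/e$. So at least $k=\lceil\alpha d/6\rceil$ coordinates lie within $1/P$ of an endpoint of their interval. Since $k\le\alpha d$, any $k$ coordinates have unconditioned joint density at most $(\kappa/2\pi)^{k/2}$. Since $\gamma(K(c'))\ge e^{-Dd}$, the probability in (A2) is at most
$$e^{Dd}\,2^d\,(\sqrt\kappa/P)^k\le e^{-d}\le e^{-p}.$$
Theorem 4.1 applies. $\square$

*Proof of Corollary 1.2.* Obtain the unit vectors $w_i$ by normalizing the rows of a $d\times n$ standard Gaussian matrix $\Gamma$. Choose $\alpha$ small in terms of $\varrho$. By the singular value bounds of Davidson and Szarek [2001] and a union bound, with probability $1-O(e^{-cd})$ every set of at most $\alpha d$ rows has its singular values in $[\frac34\sqrt n,\frac54\sqrt n]$. The eigenvalue condition then holds with $\kappa=4$.

For boxes containing $[-1/b_0,1/b_0]^d$, the inequality of Šidák [1967] gives $F\ge(2\Phi(1/b_0)-1)^d$.

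Now let $\varrho>1/2$. The min–max theorem of Gordon [1988] gives
$$\mathbb E\min_{y\ge0,\,|y|=1}|\Gamma^\top y|\ge\sqrt{n-1}-\sqrt{d/2}.$$
This minimum is 1-Lipschitz in $\Gamma$. So with probability $1-O(e^{-cd})$ we have $|\sum_iy_iw_i|\ge c_1|y|$ for all $y\ge0$, where $c_1>0$ depends only on $\varrho$.

Let $z$ be the point of least norm in the convex hull of the $w_i$. Then $|z|\ge c_1/\sqrt d$ and $\langle w_i,z\rangle\ge|z|^2$ for all $i$. Put $x_1=(b_0+1)z/|z|^2$. The polyhedron $K$ contains the translate by $x_1$ of the symmetric set $\{x:\max_i|\langle w_i,x\rangle|\le1\}$. Jensen's and Šidák's inequalities give
$$F\ge e^{-|x_1|^2/2}(2\Phi(1)-1)^d\ge e^{-O(d)}.\qquad\square$$

### 5.2 Sparse covariances and Thurstonian models

In these examples each constraint can be relaxed by a local move. We show that the nearly active constraints then form small clusters.

**Lemma 5.1.** *Let $H\ge2$ be an integer. Suppose there are unit vectors $r_i$ such that:*

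1. *$\langle w_l,r_i\rangle\ge0$ for all $i,l$, and $\langle w_i,r_i\rangle\ge1/H$.*
2. *The graph joining $i$ and $l$ when $\{w_i,r_i\}$ is not orthogonal to $\{w_l,r_l\}$ has degree at most $H$.*
3. *For every $c'\le c$, under $\gamma$ conditioned on $K(c')$, with probability at least $1-e^{-p}/2$ every constraint $i$ with slack at most 1 has $\langle r_i,X\rangle\le H$.*

*Then Assumption A holds with $P=20pH^4$, provided (3) holds.*

*Proof.* Take $j=2p$ and $\Theta=1$. The witnesses are the sets of $j$ pairwise nonadjacent constraints that are connected in the square of the graph, each listed once. By the standard count of connected subsets, there are at most $m(eH^2)^j$ of them.

Any connected set with more than $j(H+1)$ elements contains a witness: repeatedly add an element at distance exactly two from those already chosen. So if $\mathcal T(I)=0$, the connected components of $I$ have size at most $P$. Their spans are orthogonal, which proves (A1).

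Let $\mathcal B_i$ be the event that constraint $i$ has slack at most $1/P$ and $\langle r_i,X\rangle\le H$. Condition on the component of $X$ orthogonal to $r_i$. By hypothesis 1, $\langle r_i,X\rangle$ is then a standard Gaussian restricted to a half-line unbounded above. Its density at $x\le H$ is at most $\varphi(x)/(1-\Phi(x))\le H+1$. The event $\mathcal B_i$ confines it to an interval of length at most $H/P$, and so has conditional probability at most $2H^2/P$.

If $l$ is not adjacent to $i$, then $\mathcal B_l$ is determined by the component on which we conditioned. Hence, for a given witness, all its events $\mathcal B_i$ occur with probability at most $(2H^2/P)^j$. The probability in (A2) is therefore at most
$$e^{-p}/2+m(2eH^4/P)^j\le e^{-p}.\qquad\square$$

*Proof of Theorem 1.3.* In both parts $p$ is a large constant multiple of $\log(\Delta d/\varepsilon)$.

(a) Take $r_i=w_i$ and $H=\lceil\Delta\rceil+1$. Hypotheses 1 and 2 of Lemma 5.1 follow from the assumptions on $\Sigma$. Hypothesis 3 holds surely, because $c'_i\le\Delta$. The inequality of Slepian [1962] gives $F\ge(1-\Phi(\Delta))^d$, so we may take $M=O(d\Delta^2)$.

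(b) We work with the standard Gaussian $X-\mu$. The relation $u\prec v$ has normal $(e_v-e_u)/\sqrt2$. Let $r_i$ be the normalized indicator vector of $\{v':v'\succeq v\}$. Raising all these coordinates equally decreases no slack, by transitivity. The set has at most $\Delta+1$ elements, and each element belongs to at most $\Delta+1$ such sets. Thus hypotheses 1 and 2 hold with $H=\Delta^{O(1)}$.

Under any relaxation of the constraints, the conditional law of $X_v$ given the other coordinates is $\mathcal N(\mu_v,1)$ restricted to an interval. The lower end of this interval is at most $\max_{u\prec v}X_u$. Therefore
$$\mathbb P\Big\{X_v>\max\big(\Delta,\max_{u\prec v}X_u\big)+2\sqrt p\Big\}\le e^{-2p}.$$
Chains have at most $\Delta+1$ elements. So $\max_vX_v\le\Delta+2(\Delta+1)\sqrt p$, except with probability $de^{-2p}\le e^{-p}/2$. This gives hypothesis 3 with $H=(\Delta p)^{O(1)}$.

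Finally, the event contains the part of $[0,1]^d$ ordered by one linear extension. Its probability is thus at least $\varphi(\Delta+1)^d/d!$, and we may take $M=O(d\Delta^2+d\log d)$.

In both cases $P=(\Delta p)^{O(1)}$ and (3) holds, so Theorem 4.1 applies. $\square$

## 6 Conclusion

Under Assumption A with polylogarithmic $P$, a Gaussian orthant probability can be computed to relative error without randomness in quasi-polynomial time, whatever the rank of the covariance. This applies to the positive orthant for most correlation matrices, to sparse nonnegative correlations with moderate lower limits, and to partial rankings of small comparability degree with moderate means.

The exponents are large and we have not optimized them, so Algorithm 1 is not a practical competitor to sequential Monte Carlo. We have also not treated arbitrary covariances. Assumption A can fail when many nearly parallel constraints, spanning a space of high dimension, are active together. Rankings in which two large groups are completely compared are an example. Handling such clusters appears to be the main obstacle to a general result.

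## References

Alon, N. (1991). A parallel algorithmic version of the local lemma. *Random Structures & Algorithms* 2.

Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Barvinok, A. (2026). Computing Gaussian and exponential integrals in $\mathbb R^n$. arXiv:2606.23556.

Barvinok, A. and Rudelson, M. (2021). A quick estimate for the volume of a polyhedron. arXiv:2112.06322.

Beck, J. (1991). An algorithmic approach to the Lovász local lemma I. *Random Structures & Algorithms* 2.

Bencs, F. and Regts, G. (2024). Approximating the volume of a truncated relaxation of the independence polytope. Preprint.

Bizeul, P., Klartag, B. and Lehec, J. (2026). Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.

Botev, Z. (2017). The normal law under linear restrictions: simulation and estimation via minimax tilting. *J. R. Stat. Soc. B* 79.

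Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces I*.

Dyer, M., Frieze, A. and Kannan, R. (1991). A random polynomial-time algorithm for approximating the volume of convex bodies. *J. ACM* 38.

Gamarnik, D. and Smedira, D. (2023). Computing the volume of a restricted independent set polytope deterministically. Preprint.

Gamarnik, D. and Smedira, D. (2024). Integrating high-dimensional functions deterministically. arXiv:2402.08232.

Genz, A. (1992). Numerical computation of multivariate normal probabilities. *J. Comput. Graph. Statist.* 1.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* 1317.

Harsha, P., Klivans, A. and Meka, R. (2012). An invariance principle for polytopes. *J. ACM* 59.

Kane, D. (2014). A polylogarithmic PRG for degree 2 threshold functions in the Gaussian setting. arXiv:1404.1103.

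Miwa, T., Hayter, A. and Kuriki, S. (2003). The evaluation of general non-centred orthant probabilities. *J. R. Stat. Soc. B* 65.

O'Donnell, R., Servedio, R. and Tan, L.-Y. (2018). Fooling polytopes. arXiv:1808.04035.

Ridgway, J. (2016). Computation of Gaussian orthant probabilities in high dimension. *Statistics and Computing* 26. arXiv:1411.1314.

Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* 62.

Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.* 41.

Stern, S. (1992). A method for smoothing simulated moments of discrete probabilities in multinomial probit models. *Econometrica* 60.

## A Proof of Lemma 2.1

We deduce bounds on exponential tilts from the Poincaré inequality. The much harder converse appears in work on the Kannan–Lovász–Simonovits conjecture [Bizeul et al., 2026] and is not needed here.

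Let $X$ be $\mathcal N(z,I)$ conditioned on $C$, and let $\Lambda(y)=\log\mathbb Ee^{\langle y,X\rangle}$. For a symmetric tensor $T$ of order $r$, define the Appell polynomial
$$A_T(x)=\big\langle T,\,D^r_ye^{\langle y,x\rangle-\Lambda(y)}\big|_{y=0}\big\rangle.$$
For $r\ge1$ it has mean zero. Also $\partial_iA_T=rA_{T_i}$, where $T_i$ is the contraction of $T$ with $e_i$. The Poincaré inequality and induction give
$$\mathbb EA_T^2\le r^2\sum_i\mathbb EA_{T_i}^2\le(r!)^2|T|^2.$$
Since $\mu_C(z+y)=\mathbb E[Xe^{\langle y,X\rangle-\Lambda(y)}]$, every unit vector $e$ satisfies
$$\langle e,D^r\mu_C(z)T\rangle=\operatorname{Cov}(\langle e,X\rangle,A_T(X))\le r!\,|T|.$$
Symmetrization does not increase $|T|$, so $\|D^r\mu_C\|\le r!$. Finally, $D^rf_C=-D^r\mu_C$ for $r\ge2$, and $0\preceq Df_C\preceq I$. $\square$

## B Proof of Lemma 2.2

Let $\phi=\langle e,u\rangle$ have Hermite components $\phi_k$. For $r\ge1$,
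$$r!\sum_{k\ge r}\|\phi_k\|_G^2\le\sum_{k\ge r}\frac{k!}{(k-r)!}\|\phi_k\|_G^2=\mathbb E|D^r\phi(G)|^2\le(r!)^2\lambda^{-2r}.$$
So the part of $\phi$ of degree at least $r$ has norm at most $(\sqrt r/\lambda)^r$. Taking $r=p$ proves the first claim.

By Gaussian hypercontractivity,
$$\|\hat\phi-\bar\phi\|_{L^{2p}(\gamma)}\le\sum_{1\le r<p}\big(\sqrt{2p}\,\sqrt p/\lambda\big)^r\le\frac{3p}\lambda\le\frac1{30P}.$$
The polynomial $(\hat\phi-\bar\phi)^{2p}$ has degree less than $2p^2$, so the same bound holds under $Y$. $\square$

## C Proof of Lemma 2.5

Let $\mathcal V$ be the potential in (8), so that $I\preceq\nabla^2\mathcal V\preceq2\beta^2I$. Integration by parts gives $\mathbb E_\nu|\nabla\mathcal V|^2\le2\beta^2n$. The law of $V_s$ is at most $2\nu$ for every $s$. Hence
$$\|V_s-V_{lh}\|_{L^2}\le2\beta h\sqrt n+\sqrt{2hn},\qquad lh\le s\le(l+1)h.$$
The point $V_{(l+1)h}$ differs from one step of (7), taken at $V_{lh}$, by at most
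$$\omega_l=2\beta^2\int_{lh}^{(l+1)h}|V_s-V_{lh}|\,ds.$$
This has the stated $L^2$ norm. Since each step is $(1-h)$-Lipschitz, the lemma follows by induction. $\square$
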